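# On the error of least squares with stationary predictable regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear regression with $n$ observations and $r$ predictable regressors. Van de Geer derived the rate $r/n$ for the squared in-sample error of least squares, on an event where the Gram matrix is comparable to a non-random one. We study the error without this event, when regressors and noise form a centered stationary Gaussian process and the noise has variance one. For all $r\le n$, every estimator has worst-case risk at least a constant times $\min(1,r^2/n)$. If $r/\log n\to\infty$ and $r\le n/2$, the worst-case risk of least squares is $(1+o(1))(1-e^{-r^2/n})$. The upper bound needs no mixing or eigenvalue condition, and rests on an extension of Szegő's inequality. As an application, we find how far the residual variance of a long auto-regression, fitted to a stationary Gaussian process, can fall below the innovation variance.

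## 1 Introduction

In regression with fixed design, each parameter contributes $1/n$ to the risk of least squares. When the regressors depend on past noise, martingale inequalities lead to the same rate, provided the random metric of the problem is close to a non-random one. We ask how much is lost without this proviso, for stationary Gaussian regressors.

We first recall a result of van de Geer [13] and discuss related work. Section 2 extends Szegő's inequality. In Section 3 we deduce a pointwise probability inequality and make it uniform. Section 4 contains the examples that give the lower bounds.

Let $\{W_i\}$ be martingale differences for a filtration $\{\mathcal F_i\}$, and let $\psi_i\in\mathbf R^r$ be $\mathcal F_{i-1}$-measurable. One observes $\psi_i$ and
$$Y_i=\theta_0'\psi_i+W_i,\qquad i=1,\dots,n.$$
This model is called linear auto-regression in [13]. Write $W=(W_1,\dots,W_n)'$, let $\Psi$ be the matrix with rows $\psi_i'$, and put $D_n^2(\theta,\theta_0)=\|\Psi(\theta-\theta_0)\|^2/n$. The least squares estimator $\hat\theta_n$ satisfies
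$$nD_n^2(\hat\theta_n,\theta_0)=\|W\|^2-\mathrm{RSS},\qquad \mathrm{RSS}=\min_a\|W-\Psi a\|^2. \tag{1.1}$$
Theorem 4.1 of [13], with the entropy bound of Example 4.2 there, gives the following.

**Theorem 1.1.** *Suppose $\mathbf E(\exp[W_i^2/c^2]\mid\mathcal F_{i-1})\le2$ for all $i$. Let $F$ be an event on which $\|W\|^2/n$ is bounded and $\Sigma/4\le\Psi'\Psi/n\le4\Sigma$, with $\Sigma$ non-random. Then for some $c_1$ depending only on $c$, and all $T\ge c_1$,*
$$\mathbf P\big(D_n(\hat\theta_n,\theta_0)\ge T\sqrt{r/n}\big)\le c_1\exp[-rT^2/c_1^2]+\mathbf P(F^c).$$

The last term can be controlled under quantitative mixing or stability conditions; see Baraud, Comte and Viennet [2] and González and Rojas [6]. The bounds of Lai and Wei [9] and Abbasi-Yadkori, Pál and Szepesvári [1] involve instead the logarithm of an eigenvalue or determinant of the Gram matrix. Lattimore [10] shows, in continuous time, that adaptive designs make such a term necessary. Chen, Qian, Rakhlin and Zhivotovskiy [4] construct two adaptive regressors for which (1.1) is of order $n$. In these two lower bounds the regressors are steered non-linearly by the past. We allow only the following designs.

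**Definition 1.2.** *A stationary Gaussian design is a centered, jointly stationary Gaussian process $\{(W_i,\psi_i)\}_{i\in\mathbf Z}$ in $\mathbf R\times\mathbf R^r$, such that $W_i$ has variance one and is independent of $\mathcal F_{i-1}=\sigma(W_{j-1},\psi_j:j\le i)$.*

The regressors may thus be lags of a stationary Gaussian auto-regression, other causal filters of the noise, or exogenous Gaussian series. Define
$$\mathcal R_{LS}(n,r)=\sup\mathbf ED_n^2(\hat\theta_n,\theta_0),\qquad \mathcal R_*(n,r)=\inf_{\tilde\theta}\sup\mathbf ED_n^2(\tilde\theta,\theta_0).$$
The suprema run over all $\theta_0\in\mathbf R^r$ and all stationary Gaussian designs, and the infimum over all estimators based on $(Y_i,\psi_i)_{i=1}^n$. Let
$$h(y)=(1+y)\log(1+y)+(1-y)\log(1-y)=y^2+y^4/6+\cdots .$$
Our main results, Theorems 4.2 and 4.5, show that
$$\mathcal R_{LS}(n,r)=1-\exp[-(1+o(1))\,nh(r/n)]\qquad\text{if } r/\log n\to\infty,\ r\le n/2,$$
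$$\mathcal R_*(n,r)\ge\tfrac1{720}\min(1,r^2/n)\qquad\text{if } 1\le r\le n.$$
So $\mathbf P(F^c)$ cannot be dropped from Theorem 1.1 for these designs, and no other estimator restores the rate $r/n$. In the range of the first formula, least squares is minimax up to a constant, and uniform consistency is possible if and only if $r^2/n\to0$.

The closest earlier work known to us is that of Mikusheva and Sølvsten [11]. They show that one predictable regressor among many autocorrelated ones can make least squares inconsistent when $r$ is proportional to $n$. Our examples have the same structure, which goes back to Nickell [12], but inconsistency sets in at $r\asymp\sqrt n$ and affects every estimator. A term quadratic in the order of integration is known for *out-of-sample* prediction (Ing, Sin and Yu [7]). Such a term already occurs in the extrapolation of a fixed polynomial design, whose in-sample risk is $r/n$.

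We do not determine the constant in $\mathcal R_*$, nor the exact order when $r=O(\log n)$. Our lower bounds for $D_n$ use general predictable regressors, as Example 4.2 of [13] does. Regression on lags alone is considered in Example 4.6.

Throughout, $C$ denotes a universal constant, which may change from line to line.

## 2 Szegő's inequality with some directions removed

We write $\int$ for integration over the unit circle with respect to normalized arc length. We identify $\mathbf C^n$ with the polynomials of degree less than $n$, so that $\|v\|^2=\int|v|^2$. We shall use the classical formula
$$\sigma^2_{k,\ell}:=\min_{\varphi\text{ monic of degree }k}\int|\varphi|^2|1-z|^{2\ell}=\frac{k!\,(k+2\ell)!}{((k+\ell)!)^2}. \tag{2.1}$$
This is the ratio of two consecutive Toeplitz determinants with symbol $|1-z|^{2\ell}$; see [3]. The minimizer is an orthogonal polynomial, so its zeros lie in the open unit disc.

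Polynomials of small norm with one multiple zero on the circle were studied by Lachance, Saff and Varga [8]. We pass to arbitrary zeros by averaging rotated potentials, followed by a standard discretization.

**Lemma 2.1.** *Let $1\le d<n$, and let $z_1,\dots,z_d$ lie on the unit circle. There is a function $\Phi\ge0$ with $\int\Phi=nh(d/n)+1/n$ and the following property. For each $z$ on the circle, some $v\in\mathbf C^n$ with $\|v\|=1$ vanishes at $z_1,\dots,z_d$ and satisfies*
$$|v(z)|^2\ge n^{-C}e^{-\Phi(z)}.$$

**Proof.** Put $c=nh(d/n)+1/n$. For an integer $p$, let $G=(1-z)^{pd}\varphi$, where $\varphi$ is the minimizer in (2.1) for $k=p(n-d)$ and $\ell=pd$. On the circle, $|G|^2\le(pn+1)\sigma^2_{k,\ell}$. By Stirling's formula we can fix $p$ so large that $|G|^2\le e^{pc}$ there.

For $|z|=1$ we may write
$$U(z):=\frac1{pd}\sum_{j=1}^d\log|G(z/z_j)|=\sum_{j=1}^d\log|z-z_j|+\int_0^{2\pi}\log|z-e^{it}|\,d\nu(t).$$
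Here $\nu$ is obtained by replacing each rotated zero of $\varphi$ by its harmonic measure, with weight $1/(pd)$. It has a positive density and total mass $n-d$. Thus $\int U=0$ and $2U\le c$. The right hand side extends $U$ to the disc as its Poisson integral, so $2U\le c$ in the disc too. Take $\Phi=c-2U$.

For $u\in[0,1)$, define $t_j$ by $\nu([0,t_j])=j+u$, $j=0,\dots,n-d-1$, and let
$$G_u(z)=\prod_{j=1}^d(z-z_j)\prod_{j=0}^{n-d-1}(z-e^{it_j}).$$
Then $\int_0^1\log|G_u(z)|\,du=U(z)$. There is one point $t_j$ in each of $n-d$ consecutive intervals of $\nu$-mass one. Hence for $|z|=1-1/n$, the difference $\log|G_u(z)|-U(z)$ is at most the total variation of $t\mapsto\log|z-e^{it}|$, which is at most $2\log(2n)$. Since $(1-1/n)^{-n}\le4$, it follows that $\|G_u\|\le16n^2e^{c/2}$ for all $u$.

Given $z$ on the circle, choose $u$ with $\log|G_u(z)|\ge U(z)$, and let $v$ be $G_u$ with the factor belonging to $t_0$ removed. Then $v\in\mathbf C^n$ and $|v(z)|\ge e^{U(z)}/2$. Each coefficient of $v$ has modulus at most $\sqrt n\|G_u\|$, so $\|v\|\le n\|G_u\|$. Now normalize $v$. □

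For a subspace $\mathcal V\subset\mathbf C^n$ of codimension $d$, with orthonormal basis $\{v_j\}$, put
$$w(z)=\frac1n\sum_j|v_j(z)|^2 .$$
On the circle,
$$0\le w\le1,\qquad\int(1-w)=d/n. \tag{2.2}$$

**Theorem 2.2.** *For every subspace of codimension $d$, $1\le d<n$,*
$$n\int\log\frac1w\le n^2h(d/n)+Cd\log n.$$

**Proof.** Let $k_z\in\mathbf C^n$ represent evaluation at $z$. Write $k_z=a_z+b_z$, with $a_z\perp\mathcal V$ and $b_z\in\mathcal V$, so that $\|b_z\|^2=nw(z)$. Fix $\eta>0$ and put $q(z)=(nw(z)+\eta)^{1/2}$.

The vectors $a_z$, $|z|=1$, span $\mathcal V^\perp$. Choose $z_1,\dots,z_d$ on the circle to maximize the volume spanned by the $a_{z_j}/q(z_j)$, as in the construction of an Auerbach basis. By Cramer's rule,
$$\frac{a_z}{q(z)}=\sum_jc_j\frac{a_{z_j}}{q(z_j)},\qquad|c_j|\le1.$$
Therefore $k_z/q(z)-\sum_jc_jk_{z_j}/q(z_j)$ has norm at most $d+1\le n$. So $|v(z)|\le nq(z)$ for every unit vector $v$ vanishing at the $z_j$, and Lemma 2.1 gives $w+\eta/n\ge n^{-C}e^{-\Phi}$.

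By (2.2), the set $E=\{w<1/2\}$ has measure at most $2d/n$. Since $\Phi\ge0$,
$$\int_E\log\frac1{w+\eta/n}\le nh(d/n)+\frac{Cd\log n}n.$$
Let $\eta\downarrow0$. Outside $E$, use $\log(1/w)\le2(1-w)$ and (2.2). □

Szegő's inequality says that the covariance matrices of a stationary process with innovation variance at least one have determinant at least one. We need a version for subspaces. Let $S_{\mathcal V}$ denote the compression of a symmetric matrix $S$ to $\mathcal V$.

**Corollary 2.3.** *For a stationary Gaussian design and a fixed $a\in\mathbf R^r$, let $R=W-\Psi a$, $\Sigma=\mathbf ERR'$ and $A=\mathbf ERW'$. Let $\mathcal V\subset\mathbf R^n$ have codimension $d$, where $n\ge2$ and $\log n\le d<n$. If $\Sigma_{\mathcal V}\le\tau I$, then*
$$\log\det\Sigma_{\mathcal V}\ge-d\log\tau-n^2h(d/n)-Cd\log n, \tag{2.3}$$
$$\log\det(AA')_{\mathcal V}\ge-d\log\tau-Cd^2. \tag{2.4}$$

**Proof.** Projection on the noise gives $R_i=\sum_{k\ge0}\phi_kW_{i-k}+\tilde R_i$, where $\phi_0=1$ and $\{\tilde R_i\}$ is stationary and independent of $\{W_i\}$. Put $\phi(z)=\sum\phi_kz^k$. Let $g$ be the density of the absolutely continuous part of the spectral measure of $\{R_i\}$. Then $g\ge|\phi|^2$, so $\int\log g\ge0$. Also $n\int gw\le\operatorname{tr}\Sigma_{\mathcal V}\le n\tau$.

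Take for $\{v_j\}$ an eigenbasis of $\Sigma_{\mathcal V}$. By Jensen's inequality,
$$\log\det\Sigma_{\mathcal V}\ge\sum_j\int|v_j|^2\log g=n\int w\log g\ge-n\int(1-w)\log g.$$
A second application, with the probability density $(n/d)(1-w)$, gives
$$n\int(1-w)\log(gw)\le d\log(n\tau).$$
Now (2.3) follows from Theorem 2.2.

Since $h(y)\le2y^2$ and $d\ge\log n$, Theorem 2.2 also gives $\int\log(1/w)\le Cd^2/n$. For $|z|=1-d/(2n)$, the Poisson kernel $P_z$ is at most $4n/d$. Therefore
$$\log|\phi(z)|^2\le\int P_z\log g\le\log\int P_z\,gw+\int P_z\log\frac1w\le\log\tau+Cd.$$
By Cauchy's estimate, $\phi_k^2\le\tau e^{Cd}$ for $k<n$. The matrix $A$ is lower triangular with entries $\phi_{i-j}$, so $\det A=1$ and $\|A\|^2\le\tau e^{Cd}$. Fischer's inequality gives $1\le\|A\|^{2d}\det(AA')_{\mathcal V}$, which proves (2.4). □

## 3 A uniform inequality for residual sums of squares

We begin with a fixed value of $a$.

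**Lemma 3.1.** *Under the conditions of Corollary 2.3, let $\Pi$ be the orthogonal projection on $\mathcal V$. For $s>0$ and $0<t\le1/2$,*
$$\mathbf P(\|\Pi R\|\le s\|W\|)\le2^{d/2}\exp\Big[-\frac t2\Big(n\log\frac1{s^2}-n^2h(d/n)-d\log\frac\tau{s^2}-Cd\log n-Ctd^2\Big)\Big].$$

**Proof.** The vector $R-AW$ is independent of $W$ and has covariance matrix $\Sigma-AA'$. Weighting by $\exp[t\|W\|^2/2]$ changes the variance of each $W_i$ to $1/(1-t)$, and contributes a factor $(1-t)^{-n/2}$. Hence
$$\mathbf E\exp\Big[\frac t2\Big(\|W\|^2-\frac{\|\Pi R\|^2}{s^2}\Big)\Big]=(1-t)^{-d/2}(\det S)^{-1/2},$$
where $S$ is the following operator on $\mathcal V$:
$$S=(1-t)I+t(1-t)\frac{\Sigma_{\mathcal V}}{s^2}+t^2\frac{(AA')_{\mathcal V}}{s^2}.$$
The three weights add up to one. By concavity of $\log\det$,
$$\log\det S\ge t(n-d)\log\frac1{s^2}+t(1-t)\log\det\Sigma_{\mathcal V}+t^2\log\det(AA')_{\mathcal V}.$$
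Insert (2.3) and (2.4), and apply Markov's inequality. □

Without the event $F$, the entropy bound behind Theorem 1.1 is not available. We partition instead a bounded transform of the residuals, which is rational in $a$. For this we use Warren's theorem [14], in the form given in [5]: $m$ polynomials of degree at most $k$, in $r\le m$ real variables, have at most $(8ekm/r)^r$ sign patterns in $\{-,0,+\}^m$.

**Theorem 3.2.** *Let $n\ge8$ and $\log n\le r\le n/2$. There is a universal constant $C_0$ such that, with*
$$x=n^2h(r/n)+C_0r^{5/3}(\log n)^{1/3},$$
*every stationary Gaussian design satisfies*
$$\mathbf P\big(\|W-\Psi a\|^2\le e^{-x/n}\|W\|^2\text{ for some }a\in\mathbf R^r\big)\le4n^{-r}.$$

**Proof.** Put
$$\varepsilon=\tfrac12\Big(\frac{\log n}r\Big)^{1/3},\quad d=r+\lceil\varepsilon r\rceil,\quad L=\frac{C_1\log n}\varepsilon,\quad s^2=e^{-x/n},\quad\tau=s^2e^{2L},$$
with $C_1$ to be chosen. Then $\varepsilon r\ge1$, $d\le\min(2r,7n/8)$ and $rL=8C_1\varepsilon^2r^2$.

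*The partition.* Write $(W,\Psi)$ as a linear function of a standard Gaussian vector $\Xi$ of dimension at most $n^2$. Then $R_a:=W-\Psi a=M_a\Xi$, with $M_a$ affine in $a$. Let $\Sigma_a=M_aM_a'$ and
$$F_a=\begin{pmatrix}M_a'\\ \sqrt\tau\,I\end{pmatrix}(\tau I+\Sigma_a)^{-1}M_a.$$
We have $F_a'F_a=M_a'(\tau I+\Sigma_a)^{-1}M_a\le I$, and
$$\tau\|F_a\Xi\|^2=R_a'(I+\Sigma_a/\tau)^{-1}R_a\le\|R_a\|^2.$$
The matrix $F_a$ has at most $2n^4$ entries. Each lies in $[-1,1]$ and is a ratio of polynomials in $a$ of degree at most $2n$, with positive denominator.

Compare each entry with each multiple of $\eta=e^{-L}n^{-7}$ in $[-1,1]$. By Warren's theorem, the outcomes partition $\mathbf R^r$ into at most $(n^Ce^L)^r$ classes. Within a class each entry varies by at most $\eta$. Choose a non-random representative of each class.

Let $\Omega_0=\{\|\Xi\|\le n^2,\ \|W\|\ge1/n\}$. Then $\mathbf P(\Omega_0^c)\le2n^{-r}$. On $\Omega_0$, the quantity $\sqrt\tau\|F_a\Xi\|$ varies within a class by at most $\sqrt{2\tau}\,n^4\eta\le s\|W\|/n$. So if $\Omega_0$ and the event of the theorem occur, some representative $a$ satisfies
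$$R_a'(I+\Sigma_a/\tau)^{-1}R_a\le(1+1/n)^2s^2\|W\|^2. \tag{3.1}$$
We distinguish two kinds of representatives, according to the $d$-th largest eigenvalue $\lambda_d$ of $\Sigma_a$.

*The case $\lambda_d>\tau/n$.* The left hand side of (3.1) is at least $\tau/(n+1)$ times a sum of $d$ squares of independent standard normal variables. Since $\|W\|\le\|\Xi\|$, on $\Omega_0$ inequality (3.1) forces each of these variables to be at most $n^Ce^{-L}$ in absolute value. The total probability for representatives of this kind is therefore at most
$$(n^Ce^L)^r(n^Ce^{-L})^d\le n^{3Cr}e^{-\varepsilon rL}\le n^{-r},$$
once $C_1$ is large enough. Fix such a $C_1$.

*The case $\lambda_d\le\tau/n$.* Let $\mathcal V$ be spanned by eigenvectors for the $n-d$ smallest eigenvalues. Then (3.1) implies
$$\|\Pi R_a\|^2\le(1+1/n)^3s^2\|W\|^2.$$
Since $h'(y)\le Cy$ on $[0,7/8]$, we have $n^2h(d/n)\le n^2h(r/n)+C\varepsilon r^2$. Moreover $x=n^2h(r/n)+2C_0\varepsilon r^2$. Lemma 3.1, with $t=\varepsilon$, now bounds the probability of (3.1) by $\exp[-(C_0-C)\varepsilon^2r^2]$. There are at most $\exp[C\varepsilon^2r^2]$ representatives, and $r\log n\le4\varepsilon^2r^2$. For large $C_0$, the total is again at most $n^{-r}$. □

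## 4 Application to auto-regression

Both lower bounds use $\ell$ slowly varying exogenous regressors, and one regressor that depends on past noise.

Fix $1\le\ell<n$. Put $N=n-\ell$ and $Q(z)=(1-z)^\ell$, and let $B$ be the backward shift. Let $\Delta$ be the $N\times n$ matrix that maps $y$ to $(Q(B)y_i)_{i=\ell+1}^n$. Its kernel consists of the polynomial sequences of degree less than $\ell$. The matrix $\Gamma=\Delta\Delta'$ is Toeplitz with symbol $|Q|^2$, and $\Pi=\Delta'\Gamma^{-1}\Delta$ is the projection on the orthogonal complement of the kernel.

Let $\zeta(t)$, $t\in\mathbf R$, have $\ell$ independent centered stationary Gaussian components with covariance function $e^{-t^2}$, and be independent of everything else. For $\delta>0$, let $Z$ be the $n\times\ell$ matrix with rows $\zeta(\delta i)'$. It has rank $\ell$ almost surely. Let $\Pi_Z$ be the projection on the orthogonal complement of its columns.

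**Lemma 4.1.** *Let $(W_i,V_i-W_i)$ be a stationary Gaussian design with a spectral density. For $0<\rho<1$, put*
$$X^\rho=(1-\rho B)^{-\ell}(Q(B)W-V).$$
*Then $\psi_i=(\zeta(\delta i),X_i^\rho)$ gives a stationary Gaussian design. As $\delta\to0$, $\Pi_Z\to\Pi$ almost surely. As $\rho\to1$, $\Delta(W-X^\rho)\to\mathbf V:=(V_i)_{i=\ell+1}^n$ in $L_2$.*

**Proof.** Since $Q(0)=1$, the process $Q(B)W-V$ is predictable, and hence so is $X^\rho$.

The paths of $\zeta$ are smooth, and the Wronskian of its components at zero is almost surely non-zero. For each $j<\ell$, some linear combination $f_j$ of the components therefore satisfies $f_j(t)=t^j+O(t^\ell)$. Thus $\delta^{-j}f_j(\delta i)\to i^j$, and $\Pi_Z\to\Pi$.

Finally, $(1-z)/(1-\rho z)$ is bounded by 2 on the circle and tends to 1 for $z\ne1$. So $Q(B)X^\rho\to Q(B)W-V$ in $L_2$. □

**Theorem 4.2.** *(The risk of least squares.) For $2\le r\le n$,*
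$$\mathcal R_{LS}(n,r)\ge1-\exp[-nh((r-1)/n)].$$
*For $n\ge8$ and $\log n\le r\le n/2$,*
$$\mathcal R_{LS}(n,r)\le1-\exp\big[-nh(r/n)-Cr^{5/3}(\log n)^{1/3}/n\big].$$

**Proof.** Take $\ell=r-1$. Let $V$ be the stationary auto-regression of order $N-1$, driven by $W$, whose coefficients solve the Yule–Walker equations for the spectral density $|Q|^2$. Up to scale, this is Burg's maximum entropy extension of $\Gamma$, so $\mathbf V$ has covariance matrix $\Gamma/\sigma^2_{N-1,\ell}$.

For the design of Lemma 4.1, $\mathrm{RSS}\le\|\Pi_Z(W-X^\rho)\|^2$. Let $\delta\to0$ and then $\rho\to1$. The expectation of the right hand side tends to
$$\mathbf E\,\mathbf V'\Gamma^{-1}\mathbf V=\frac N{\sigma^2_{N-1,\ell}}=n\Big(1-\frac{\ell^2}{n^2}\Big)\prod_{j=1}^\ell\frac{n-j}{n+j}\le n\exp[-nh(\ell/n)]. \tag{4.1}$$
Here we used (2.1), and the fact that $h'(y)=\log\frac{1+y}{1-y}$ is increasing. The lower bound follows from (1.1).

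Let $E$ be the event in Theorem 3.2. Since $r\ge3$ and $n\ge8$, the Cauchy–Schwarz inequality gives $\mathbf E\|W\|^21_E\le1$. Hence $\mathbf E\,\mathrm{RSS}\ge(n-1)e^{-x/n}$, which gives the upper bound. □

**Corollary 4.3.** *Let $n\to\infty$, with $r/\log n\to\infty$ and $r\le n/2$. Then*
$$\mathcal R_{LS}(n,r)=(1+o(1))(1-e^{-r^2/n}),$$
*and there are stationary Gaussian designs for which $D_n^2(\hat\theta_n,\theta_0)/(1-e^{-r^2/n})\to1$ in probability. If also $r=o(n)$, then for these designs $\mathbf P(F)\to0$, for every choice of $\Sigma$ and $F$ in Theorem 1.1.*

**Proof.** The first claim follows from Theorem 4.2. Choose designs for which the mean of the ratio tends to one. With $E$ as above,
$$nD_n^2(\hat\theta_n,\theta_0)\le\|W\|^2(1-e^{-x/n}+1_E).$$
So the excess of the ratio over one has a positive part that tends to zero in $L_1$. Hence the ratio tends to one in $L_1$. If $r=o(n)$, then $r/n=o(1-e^{-r^2/n})$, and the last claim follows from Theorem 1.1 with $T=c_1$. □

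For arbitrary estimators we need an inequality of Wirtinger type. Its proof uses the classical difference equation for the discrete Legendre polynomials.

**Lemma 4.4.** *If $v\ne0$ is a real polynomial of degree less than $n$, divisible by $(1-z)^k$ with $k\ge1$, then*
$$\Big\|\frac v{1-z}\Big\|<\frac n{2k}\|v\|.$$

**Proof.** Consider the quadratic form $\sum_{i=1}^{n-1}i(n-i)(f_i-f_{i-1})^2$ in $f=(f_0,\dots,f_{n-1})$. Its symmetric operator maps $f$ to
$$i(n-i)(f_i-f_{i-1})-(i+1)(n-i-1)(f_{i+1}-f_i).$$
It sends $i^j$ to $j(j+1)i^j$ plus terms of lower degree. Its eigenvectors are therefore the orthogonal polynomials on $\{0,\dots,n-1\}$, with eigenvalues $j(j+1)$.

Let $u=v/(1-z)$, and choose $f$ with $f_i-f_{i+1}=u_i$. The form is then at most $n^2\|u\|^2/4$. So $f$ is within distance $n\|u\|/(2\sqrt{k(k+1)})$ of the polynomial sequences of degree less than $k$. The coefficient vector of $v$ is orthogonal to these, and $\langle v,f\rangle=\|u\|^2$. Now apply the Cauchy–Schwarz inequality. □

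**Theorem 4.5.** *(Arbitrary estimators.) For $1\le r\le n$,*
$$\mathcal R_*(n,r)\ge\frac1{720}\min\Big(1,\frac{r^2}n\Big).$$

**Proof.** Independent standard normal regressors, independent of the noise, give the usual bound $n\mathcal R_*\ge r$. This suffices if $\mu:=\min(r,\sqrt n)/4<1$. Otherwise, let $m$ be the largest odd integer not exceeding $\mu$, so that $m\ge\mu/3$. Put $\ell=4m-1$. We shall prove
$$n\mathcal R_*\ge\tfrac25m^2-\ell, \tag{4.2}$$
using $\ell+1$ regressors and setting the others to zero. Averaging (4.2) with $n\mathcal R_*\ge r$ gives $n\mathcal R_*\ge m^2/5$, and the theorem follows.

*An exchangeable pair.* With $T_m$ the Chebyshev polynomial, define
$$y(z)=-\Big(\frac{4m}n\Big)^2\frac z{(1-z)^2},\qquad p(z)=T_m(1-2y(z)).$$
Then $Qp$ is a real polynomial with constant term one. On the circle, $y=(4m/n)^2/|1-z|^2$. So $p$ is real there, and $p\le1$ because $m$ is odd.

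Let $v\ne0$ be a real polynomial of degree less than $n$, divisible by $Q$. Then $v_1=v\,T_m'(1-2y)/(1-z)$ is a non-zero polynomial of degree less than $n$, divisible by $(1-z)^{2m}$. The identity $1-T_m(t)^2=(1-t^2)T_m'(t)^2/m^2$ and Lemma 4.4 give
$$\int|v|^2(1-p^2)=\frac{64}{n^2}\int|v_1|^2(1-y)>0.$$
So the $N\times N$ Toeplitz matrix with symbol $|Q|^2(1-p^2)$ is positive definite. It is therefore the covariance matrix of $N$ consecutive values of a stationary Gaussian auto-regression $\xi$, which we take independent of $W$. We use Lemma 4.1 with
$$V=(Qp)(B)W+\xi.$$
Both $\Delta W$ and $\mathbf V$ have covariance matrix $\Gamma$. Their cross-covariance matrix has the real, even symbol $|Q|^2p$, and is thus symmetric. Hence the law of $(\Delta W,\mathbf V)$ is unchanged when its two components are interchanged. It is non-singular because of $\xi$.

*Two mixtures.* For $j\in\{0,1\}$ and $\alpha,\beta\in\mathbf R^\ell$, let the regressors be the columns of $Z$ and $X$, and the response be $Y$, where
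$$X=(-1)^jX^\rho+Z\alpha,\qquad Y=W-jX^\rho+Z\beta.$$
For fixed $j,\alpha,\beta$ this is a stationary Gaussian design, with $\theta_0=(\beta-j\alpha,j)$. Let $P_j$ be the law of $(Z,X,Y)$ when $\alpha$ and $\beta$ are drawn independently from $\mathcal N(0,b^2I)$.

Given $Z$, $W$ and $X^\rho$, the coordinates of $X$ and $Y$ along the columns of $Z$ are translates of $\alpha$ and $\beta$. As $b\to\infty$, the total variation distance between $\mathcal N(0,b^2I)$ and any fixed translate of it tends to zero. So in this limit, $\mathrm{TV}(P_0,P_1)$ is at most the mean total variation distance between the two conditional laws, given $Z$, of $(\Pi_ZY,\Pi_Z(Y-X))$.

For $j=0$ this pair equals $(\Pi_ZW,\Pi_Z(W-X^\rho))$, and for $j=1$ it equals the same pair in reverse order. Now let $\delta\to0$ and then $\rho\to1$. By Lemma 4.1, in suitable orthonormal bases both conditional covariance matrices converge to that of $(\Gamma^{-1/2}\Delta W,\Gamma^{-1/2}\mathbf V)$. The laws are centered Gaussian and the limit is non-singular, so $\mathrm{TV}(P_0,P_1)\to0$.

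If an estimator assigns the coefficient $\gamma$ to $X$, then under hypothesis $j$ its loss satisfies $nD_n^2\ge(\gamma-j)^2\|\Pi_ZX\|^2$. Since $\gamma^2+(\gamma-1)^2\ge1/2$, we get for every $K>0$
$$4n\mathcal R_*\ge\mathbf E\min(K,\|\Pi_ZX^\rho\|^2)-K\,\mathrm{TV}(P_0,P_1).$$
Take the three limits above, and then let $K\to\infty$. This gives
$$4n\mathcal R_*\ge\mathbf E\|\Gamma^{-1/2}(\Delta W-\mathbf V)\|^2=2n\int w(1-p), \tag{4.3}$$
where $w$ is the function of Section 2 for the subspace of multiples of $Q$.

*The separation.* Put $a=2m^2/n\le1/2$, and let $S=\{e^{i\omega}:|\sin(\omega/2)|\ge a\}$. On $S$ we have $m\sqrt y=a/|\sin(\omega/2)|\le1$, so
$$2\ge1-p=2\sin^2(m\arcsin\sqrt y)\ge\frac{8a^2}{\pi^2\sin^2(\omega/2)}.$$
Thus $\int_S(1-p)\ge16\pi^{-3}a\sqrt{1-a^2}\ge2a/5$. Since $p\le1$ on the circle, (2.2) gives
$$n\int w(1-p)\ge n\int_S(1-p)-2\ell\ge\tfrac45m^2-2\ell.$$
Together with (4.3), this proves (4.2). □

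**Example 4.6.** (Regression on lags.) Let $\{Y_i\}$ be any centered stationary Gaussian process with innovation variance one. Regress $Y_i$ on $Y_{i-1},\dots,Y_{i-r}$ for $i=1,\dots,n$, and let $\hat\sigma^2$ be the mean squared residual. We do not assume that the process is an auto-regression of order $r$. If $r/\log n\to\infty$ and $r+1\le n/2$, then
$$\inf\mathbf E\hat\sigma^2=\exp[-(1+o(1))\,nh(r/n)],$$
where the infimum is over all such processes.

For the lower bound, let $W$ be the innovations, add the conditional mean of $Y_i$ as a further regressor, and apply Theorem 4.2.

For the upper bound, take $\ell=r$, let $V$ be as in the proof of Theorem 4.2, and put $X=(1-\rho B)^{-2r}V$. Let $Q_\delta$ be real polynomials of degree $r$ with $Q_\delta(0)=1$ and simple zeros on the circle, such that $Q_\delta\to Q$ as $\delta\to0$. Let $S$ be an independent centered stationary Gaussian process whose spectral measure consists of atoms at these zeros. By the Kolmogorov–Szegő formula, $Y=X+bS$ has innovation variance one.

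Modulo its $r$ lags, $Y$ equals $Q_\delta(B)Y=Q_\delta(B)X$. As $b\to\infty$, the span of the lags converges almost surely to the solution space of $Q_\delta(B)y=0$. Letting next $\delta\to0$, we find by dominated convergence that $n\mathbf E\hat\sigma^2\to\mathbf E\|\Pi Q(B)X\|^2$. As $\rho\to1$ we have $Q(B)^2X\to V$ in $L_2$, so this expectation tends to the one in (4.1).

**Example 4.7.** (Stationarity is needed.) Gaussian regressors that are not stationary can make least squares fail already for $r=2$, by a mechanism familiar from vector auto-regressions with a common explosive root. Take independent standard normal $W_i$, and
$$\psi_{i,1}=2^i,\qquad\psi_{i,2}=\sum_{j=1}^{i-1}2^{i-1-j}W_j.$$
The span of these regressors contains the vector with entries $U_i=\sum_{j=i}^n2^{i-1-j}W_j$. Since $\mathbf E(W_i-\frac32U_i)^2\le1/4$, formula (1.1) gives $\mathbf ED_n^2(\hat\theta_n,\theta_0)\ge3/4$ for every $n$.
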